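# Stochastic Safety up to a Constant Factor and a Margin: A Two-Point Comparison for Discrete-Time Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cosner, Culbertson and Ames used Freedman's inequality to bound the probability that a stochastic system leaves a safe set. They assumed an affine drift condition on the barrier, a bound on its unpredictable decrease, and a bound on its conditional variance. Under these three hypotheses we give a bound that is never larger than theirs and can be exponentially smaller. For every $\beta\in(0,1]$, it is at most $C\beta^{-2}$ times the probability that one explicit scalar system, which satisfies the same hypotheses, comes within $\beta$ times its disturbance range of the unsafe set. The constant $C$ is absolute, the order $\beta^{-2}$ is sharp, and the comparison fails for $\beta=0$. The result holds for every horizon, for deterministic time-varying parameters, and for drift offsets of either sign. Our general $C$ is large, but in the setting of the original theorem one can take $C=e^2/2$.

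## I. Introduction

A safe controller must keep the state in a prescribed set despite disturbances. Control barrier functions reduce this requirement to an inequality for one scalar function of the state [2]. Input-to-state safety (ISSf) describes what remains of the guarantee when each disturbance takes its worst value [3]. For random disturbances it is more informative to bound the probability of failure over a horizon.

Martingale methods give such bounds from little distributional information. Those based on Ville's inequality and first moments require a barrier that is bounded above [4], [5]. Cosner, Culbertson and Ames [1] replaced this requirement with bounds on the jumps and the conditional variance, and noted that their estimate need not be tight. Later work treats Gaussian disturbances [6], contractive dynamics [7], predictive control [8] and state estimation [9]. We ask how small a bound the hypotheses of [1] permit.

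The closest results come from probability theory. Fan, Grama and Liu [11] sharpened Freedman's inequality [10]. Bentkus [12] and Pinelis [13] compared martingales with sums of two-point variables. For a flat boundary and a common bound on the increments, their tail bounds are optimal at lattice points up to the factor $e^2/2$. A barrier condition, however, leads to unequal increment bounds and a curved boundary. Curved boundaries are usually handled by mixtures or by union bounds over epochs [14], which Kuchibhotla and Zheng [15] combined with Bentkus' inequality. Storopoli [16] recently found exact crossing probabilities for a different class, sums of indicators constrained through their compensator. We know of no earlier constant-factor comparison for arbitrary boundaries under jump and variance bounds.

This paper makes three contributions: (1) an exit bound that a single admissible system matches, up to a factor $C\beta^{-2}$ and a margin of $\beta$ disturbance ranges; (2) proofs that this trade-off is sharp and that the gain over [1, Thm. 3] can be exponential; and (3) a long-horizon bound for expanded safe sets. The main step is the construction of a supermartingale that handles all exit times without counting the same failure repeatedly.

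## II. Background

Let $(\mathscr F_k)$ be a filtration. Consider an adapted closed-loop system
$$\mathbf x_{k+1}=\mathbf F(\mathbf x_k,\mathbf k(\mathbf x_k),\mathbf d_k)$$
with deterministic $\mathbf x_0$. We write $z_+=\max(z,0)$.

### A. Safety and Discrete-Time Control Barrier Functions

Let $\mathcal C=\{\mathbf x:h(\mathbf x)\ge0\}$ and $h_k=h(\mathbf x_k)$. We assume that $h_0\ge0$ and that each $h_k$ is integrable.

**Definition 1 ($K$-step exit probability).** $P_u=\mathbb P\{h_k<0\text{ for some }k\le K\}$.

**Assumption 1.** There are deterministic numbers $\alpha_k,\delta_k,\sigma_k>0$ and $c_k\in\mathbb R$ such that, almost surely, for $1\le k\le K$,
$$\mathbb E[h_k\mid\mathscr F_{k-1}]\ge\alpha_kh_{k-1}-c_k,\qquad \mathbb E[h_k\mid\mathscr F_{k-1}]-h_k\le\delta_k,\qquad \operatorname{Var}(h_k\mid\mathscr F_{k-1})\le\sigma_k^2 .$$

With constant parameters, the case $\alpha\in(0,1)$, $c=0$ is the discrete-time control barrier function (DTCBF) condition. The case $\alpha=1$, $c\ge0$ is the $c$-martingale condition. Negative offsets arise when a controller is tightened or the safe set is expanded.

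### B. Existing Martingale-based Safety Methods

Put $H(\lambda,\xi)=e^\lambda\big(\xi^2/(\lambda+\xi^2)\big)^{\lambda+\xi^2}$.

**Theorem 1 ([1, Thm. 3]).** *Suppose Assumption 1 holds with constant parameters, in the DTCBF or $c$-martingale case. Let $\lambda=\alpha^Kh_0$ or $\lambda=h_0-cK$, respectively, and suppose $\lambda\ge0$. Then $P_u\le H(\lambda/\delta,\sigma\sqrt K/\delta)$.*

Let $\nu(\delta,\sigma)$ be the law with mass $\sigma^2/(\sigma^2+\delta^2)$ at $\delta$ and the remaining mass at $-\sigma^2/\delta$. It has mean $0$ and variance $\sigma^2$.

**Lemma 1 (Bentkus [12]; see [13, Lem. 3.2]).** *If $X\le\delta$, $\mathbb EX=0$, $\mathbb EX^2\le\sigma^2$ and $\zeta\sim\nu(\delta,\sigma)$, then $\mathbb E(X-t)_+^2\le\mathbb E(\zeta-t)_+^2$ for all $t\in\mathbb R$. Consequently $\mathbb Ee^{\theta X}\le\mathbb Ee^{\theta\zeta}$ for all $\theta>0$.*

We also use the computation behind Pinelis' constant $e^2/2$ [13, Thm. 1.3]. Since $\mathbb E(S-t)_+^2=\int_t^\infty2(u-t)\mathbb P\{S>u\}\,du$, for $\theta>0$ we have
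$$\mathbb P\{S>u\}\le Be^{-\theta(u-b)}\ \ \forall u\quad\Longrightarrow\quad \mathbb E\big(1+\tfrac\theta2(S-b)\big)_+^2\le\tfrac{e^2}{2}B.\tag{1}$$

## III. Safety Guarantees using a Two-Point Benchmark

We first define the benchmark system and the bound, and state three estimates whose proofs are in the Appendix.

**Definition 2 (Benchmark).** With independent $\zeta_k\sim\nu(\delta_k,\sigma_k)$, let
$$Z_0=h_0,\qquad Z_k=\alpha_kZ_{k-1}-c_k-\zeta_k .$$
Its *disturbance range* is given by $\Lambda_0=0$ and $\Lambda_k=\max\{\alpha_k\Lambda_{k-1},\ \delta_k+\sigma_k^2/\delta_k\}$. For $\mathcal T\subset\{1,\dots,K\}$, put
$$Q_\beta(\mathcal T)=\mathbb P\{Z_k<\beta\Lambda_k\text{ for some }k\in\mathcal T\},\qquad Q_\beta=Q_\beta(\{1,\dots,K\}).$$

The benchmark, with barrier $h(z)=z$, satisfies Assumption 1, and its exit probability is $Q_0$. For constant parameters with $\alpha\le1$, we have $\Lambda_k=\delta+\sigma^2/\delta$ for $k\ge1$. This is at most $2\delta$ when $\sigma\le\delta$.

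To remove the factors $\alpha_k$, set $a_k=\alpha_1\cdots\alpha_k$ and
$$X_k=\frac{\zeta_k}{a_k},\quad S_k=\sum_{i\le k}X_i,\quad s_k^2=\operatorname{Var}S_k,\quad b_k=h_0-\sum_{i\le k}\frac{c_i}{a_i},\quad L_k=\frac{\Lambda_k}{a_k}.$$
Then $Z_k=a_k(b_k-S_k)$, so $Z_k<\beta\Lambda_k$ exactly when $S_k>b_k-\beta L_k$. The sequence $L_k$ is nondecreasing, and each of $X_1,\dots,X_k$ takes values in an interval of length at most $L_k$.

Call $k$ a *diffusive time* if
$$1000\,L_k\big(s_k+(b_k)_+\big)\le s_k^2,$$
and a *jump time* otherwise. Denote these two subsets of $\{1,\dots,K\}$ by $\mathcal D$ and $\mathcal J$.

Let $\mathcal K$ be the cone of finite sums $U(y)=\sum_im_i(y-z_i)_+^2$ with $m_i\ge0$. We call the $z_i$ *knots* and $|U|=\sum_im_i$ the *mass*.

**Definition 3 (Certificate).** Given $U_1,\dots,U_K\in\mathcal K$, put $W_K=0$ and $W_k(y)=\mathbb EU_{k+1}(y+X_{k+1})$ for $0\le k<K$. The sequence is a *certificate for* $\mathcal T$ if
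$$U_k\ge W_k\quad(1\le k\le K),\qquad U_k(b_k)\ge1\quad(k\in\mathcal T).$$
Its *value* is $W_0(0)$. Let $\Psi$ be the smaller of $1$ and the infimum of the values of certificates for $\{1,\dots,K\}$.

The number $\Psi$ depends only on $h_0$, $K$ and the parameters in Assumption 1. Note that $W_k\in\mathcal K$, with $|W_k|=|U_{k+1}|$ for $k<K$. In terms of $g_k=U_k-W_k\ge0$,
$$U_k(y)=\sum_{j\ge k}\mathbb Eg_j(y+S_j-S_k),\qquad W_0(0)=\sum_{j=1}^K\mathbb Eg_j(S_j).\tag{2}$$

The first estimate comes from iterating a log-concavity inequality of Keller and Klein [17, Lem. 1.13].

**Lemma 2.** *Fix $k$ and let $G(u)=\mathbb P\{S_k>u\}$. If $0<G(x)<1$, there is $\theta>0$ such that*
$$G(u)\le G(x)\,e^{-\theta(u-x-L_k)}\qquad\text{for all }u\in\mathbb R.$$

**Lemma 3 (Jump times).** *There is an absolute constant $A\ge2$ with the following property. If $k\in\mathcal J$, $\beta\in(0,1]$, $t=b_k-\beta L_k$ and $\mathbb P\{S_k>t\}\le e^{-2}$, then*
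$$\mathbb E[(S_k-t)^2;\ S_k>t+AL_k]\le\mathbb E[(S_k-t)^2;\ t<S_k\le t+AL_k].$$

**Lemma 4 (Diffusive times).** *Suppose $\mathbb P\{S_k>b_k\}\le e^{-2}$ for all $k\in\mathcal D$. Then there are $\theta_k,\pi_k>0$, for $k\in\mathcal D$, such that the functions and intervals*
$$f_k(y)=\big(1+\tfrac{\theta_k}2(y-b_k)\big)_+^2,\qquad I_k=\big(b_k,\ b_k+\tfrac1{24\theta_k}\big]$$
*satisfy the following.*

*(a) $\mathbb Ef_k(S_k)\le e^2\pi_k$ and $\mathbb P\{S_k\in I_k\}\ge\pi_k/300$.*

*(b) For $k\le j$ in $\mathcal D$ and $y\in I_k$,*
$$\mathbb P\{y+S_j-S_k\in I_j\}\le4\,\mathbb Ef_j(b_k+S_j-S_k)+4\pi_j .$$

### A. Main Result: A Comparison Principle for Safety

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1, for every $K\ge1$ and $\beta\in(0,1]$,*
$$P_u\ \le\ \Psi\ \le\ \frac C2\Big(Q_0(\mathcal D)+\frac{Q_\beta(\mathcal J)}{\beta^2}\Big)\ \le\ \frac C{\beta^2}\,Q_\beta .\tag{3}$$
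*If $c_k\ge0$ for all $k$, as in Theorem 1, then also*
$$\Psi\ \le\ \inf_{r>0}\mathbb E\big(1-Z_K/r\big)_+^2\ \le\ \frac{e^2}{2\beta^2}\,\mathbb P\{Z_K<\beta\Lambda_K\}.\tag{4}$$

To read this as an optimality statement, let $V_\beta$ be the supremum of $\mathbb P\{h_k<\beta\Lambda_k\text{ for some }k\le K\}$ over all systems with the given $h_0$ and parameters. The benchmark is one such system, so
$$V_0\le\Psi\le C\beta^{-2}V_\beta .$$

Taking $\alpha_k=1$ gives a statement about martingales. Let $M_0=0$, with differences at most $\delta_k$ and conditional variances at most $\sigma_k^2$. Then, for every deterministic boundary $(b_k)$,
$$\mathbb P\{\exists k\le K:M_k>b_k\}\le C\beta^{-2}\,\mathbb P\{\exists k\le K:S_k>b_k-\beta L_k\}.$$

That the middle term of (4) bounds $P_u$ already follows from the moment comparison in [12], [13] and Doob's inequality. The new assertions are (3) and the last inequality in (4).

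The proof has six steps: **(Step 1)** show that every certificate bounds $P_u$, **(Step 2)** build a certificate for the jump times, **(Step 3)** bound its value, **(Step 4)** do the same for the diffusive times, **(Step 5)** add the two certificates, and **(Step 6)** treat $c_k\ge0$. Adding only enough at each time to reach the value $1$ on the boundary imitates the equilibrium measures of potential theory; compare [18]. The movement of knots in Step 2 is a partial version of Lindley's recursion [19].

*Proof.* **(Step 1)** Let $M_k=\sum_{i\le k}(\mathbb E[h_i\mid\mathscr F_{i-1}]-h_i)/a_i$. By the drift condition and induction, $h_k/a_k\ge b_k-M_k$. The martingale $M$ has differences at most $\delta_k/a_k$ and conditional variances at most $\sigma_k^2/a_k^2$, while $X_k\sim\nu(\delta_k/a_k,\sigma_k/a_k)$.

Take a certificate for $\{1,\dots,K\}$ and put $U_0=W_0$. Lemma 1, applied conditionally, gives
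$$\mathbb E[U_k(M_k)\mid\mathscr F_{k-1}]\le W_{k-1}(M_{k-1})\le U_{k-1}(M_{k-1}).$$
Thus $U_k(M_k)$ is a nonnegative supermartingale. If $h_k<0$, then $M_k>b_k$, so $U_k(M_k)\ge1$. Ville's inequality gives $P_u\le W_0(0)$, and hence $P_u\le\Psi$.

Since $\Psi\le1$, we may assume in proving (3) that
$$Q_0(\mathcal D)\le\tfrac1{2400},\qquad Q_\beta(\mathcal J)\le\tfrac1{2400},\tag{5}$$
provided we take $C\ge4800$. Lemmas 3 and 4 then apply.

**(Step 2)** Put $r_k=\beta L_k$ and $t_k=b_k-r_k$. We define $U_K,\dots,U_1$ in this order, maintaining $|U_k|\le r_k^{-2}$. Because $r_k$ is nondecreasing, at stage $k$ we have $|W_k|\le r_k^{-2}$.

Call $k$ *active* if $k\in\mathcal J$ and $W_k(b_k)<1$. If $k$ is not active, set $U_k=W_k$. If it is active, write $W_k(y)=\sum_im_i(y-z_i)_+^2$ and define
$$\widehat W_k(y)=\sum_im_i\big(y-\min(z_i,t_k)\big)_+^2+\big(r_k^{-2}-|W_k|\big)(y-t_k)_+^2 .$$
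This function dominates $W_k$, has mass $r_k^{-2}$, and has no knot to the right of $t_k$. Therefore $\widehat W_k(b_k)\ge1$. Let $U_k$ be the convex combination of $W_k$ and $\widehat W_k$ for which $U_k(b_k)=1$. The mass bound is preserved, and we obtain a certificate for $\mathcal J$.

At an active time this certificate has two properties. First,
$$g_k(y)=\phi_k(y)\,(y-t_k)_+^2,\quad\text{with }\phi_k\ge0\text{ nonincreasing on }(t_k,\infty).\tag{6}$$
Indeed, $1-(y-z)_+^2/(y-t_k)^2$ is nonnegative and nonincreasing on $(t_k,\infty)$ whenever $z\ge t_k$.

Second, Minkowski's inequality gives
$$\sqrt{U_k(y)}\le\sqrt{U_k(b_k)}+\sqrt{|U_k|}\,(y-b_k)_+\le1+(y-b_k)_+/r_k .$$
It follows that
$$U_k(y)\le A^2/\beta^2\qquad\text{for }y\in E_k:=(t_k,\ t_k+AL_k].\tag{7}$$

**(Step 3)** Let $k$ be active. By (6), $\phi_k$ is at least $\phi_k(t_k+AL_k)$ on $E_k$, and at most this number to the right of $E_k$. Lemma 3 therefore gives
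$$\mathbb Eg_k(S_k)\le2\,\mathbb E[g_k(S_k);\ S_k\in E_k].$$
At all other times $g_k=0$.

Let $\tau$ be the first active $k$ with $S_k\in E_k$, or $\infty$ if there is none. Then $\mathbb P\{\tau<\infty\}\le Q_\beta(\mathcal J)$. Using $g_j\ge0$, the Markov property, (2) and (7),
$$W_0(0)\le2\,\mathbb E\Big[\sum_{j\ge\tau}g_j(S_j);\ \tau<\infty\Big]=2\,\mathbb E[U_\tau(S_\tau);\ \tau<\infty]\le\frac{2A^2}{\beta^2}\,Q_\beta(\mathcal J).\tag{8}$$

**(Step 4)** We construct a second sequence, again backward. For $k\notin\mathcal D$, set $U_k=W_k$. For $k\in\mathcal D$, set
$$U_k=W_k+\omega_kf_k,\qquad\omega_k=(1-W_k(b_k))_+ .$$
Since $f_k(b_k)=1$, this is a certificate for $\mathcal D$, and $U_k(b_k)=1$ whenever $\omega_k>0$. Put $\Pi=\sum_{k\in\mathcal D}\omega_k\pi_k$. By (2) and Lemma 4(a), the value is at most $e^2\Pi$.

Let $N=\sum_{k\in\mathcal D}\omega_k\mathbf 1\{S_k\in I_k\}$, and let $\tau$ now be the first index that contributes a positive term. If $\omega_k>0$ and $y\in I_k$, then Lemma 4(b) and (2) give
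$$\sum_{j\in\mathcal D,\ j\ge k}\omega_j\,\mathbb P\{y+S_j-S_k\in I_j\}\le4U_k(b_k)+4\Pi=4+4\Pi .$$
Also $\mathbb P\{\tau<\infty\}\le Q_0(\mathcal D)$. By Lemma 4(a) and the Markov property at $\tau$,
$$\Pi/300\le\mathbb EN\le Q_0(\mathcal D)\,(4+4\Pi).$$
By (5), $4\Pi\,Q_0(\mathcal D)\le\Pi/600$. Hence $\Pi\le2400\,Q_0(\mathcal D)$, and the value is at most $2400e^2Q_0(\mathcal D)$.

**(Step 5)** The sum of the two certificates is a certificate for $\{1,\dots,K\}$, and their values add. With (8), this proves the middle inequality of (3) for $C=2\max\{2400e^2,2A^2\}$. The last inequality holds because $Q_0(\mathcal D)$ and $Q_\beta(\mathcal J)$ are both at most $Q_\beta$.

**(Step 6)** Suppose all $c_k\ge0$, and drop assumption (5). Write $b=b_K$, $L=L_K$ and $G(u)=\mathbb P\{S_K>u\}$. For $r>0$, put
$$F_r(y)=\big(1+(y-b)/r\big)_+^2,\qquad U_k(y)=\mathbb EF_r(y+S_K-S_k).$$
Since $b_k\ge b$, Jensen's inequality gives $U_k(b_k)\ge1$. So this is a certificate, with value $\mathbb EF_r(S_K)=\mathbb E(1-Z_K/(a_Kr))_+^2$. This proves the first inequality in (4).

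For the second, let $x=b-\beta L$, so that $G(x)=\mathbb P\{Z_K<\beta\Lambda_K\}$. If $G(x)=0$, take $r=\beta L$. If $G(x)=1$, let $r\to\infty$. Otherwise take $\theta$ from Lemma 2.

If $\theta L\le2$, choose $r=2/\theta$. By (1) and $e^{1-\beta}\le1/\beta$,
$$\mathbb EF_r(S_K)\le\tfrac{e^2}2\,e^{\theta L(1-\beta)}G(x)\le\tfrac{e^2}{2\beta^2}\,G(x).$$
If $\theta L>2$, choose $r=\beta L$. Bound $G$ by $G(x)$ on $[x,x+L]$, and by Lemma 2 beyond $x+L$. This gives
$$\mathbb EF_r(S_K)\le\frac{L^2+2L/\theta+2/\theta^2}{\beta^2L^2}\,G(x)\le\frac5{2\beta^2}\,G(x).$$
Since $5<e^2$, (4) follows. ∎

### B. Bound Tightness Comparison

The dependence on the margin cannot be improved, even in the setting of Theorem 1.

**Proposition 1.** *Let $\beta\in(0,1)$. If $P_u\le C_\beta Q_\beta$ for every system covered by Theorem 1, then $C_\beta\ge\beta^{-2}$. For $\beta=0$, no finite constant has this property.*

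*Proof.* Let $0\le\beta<\lambda<d<1$. Take $K=1$, $\alpha=\delta=1$, $c=0$ and $h_0=\lambda$. Then $Z_1<\beta\Lambda_1$ exactly when $\zeta_1=1$, so $Q_\beta=\sigma^2/(\sigma^2+1)$. The system $h_1=\lambda-X$ with $X\sim\nu(d,\sigma)$ satisfies Assumption 1 and has $P_u=\sigma^2/(\sigma^2+d^2)$. Let $\sigma\to0$, and then let $\lambda$ and $d$ decrease to $\beta$. ∎

By (4), the best constant in that setting therefore lies between $\beta^{-2}$ and $3.7\,\beta^{-2}$. We next compare $\Psi$ with earlier bounds.

**Proposition 2.** *Suppose the parameters are constant, with $\alpha\in(0,1]$, $c\ge0$ and $\lambda:=\mathbb EZ_K\ge0$. Let $v_K=\sigma^2\sum_{i=0}^{K-1}\alpha^{2i}$.*

*(a) We have $\Psi\le H(\lambda/\delta,\sqrt{v_K}/\delta)\le H(\lambda/\delta,\sigma\sqrt K/\delta)$.*

*(b) Fix $\sigma$, $\delta$ and $\eta\in(0,\delta)$. Take $\alpha=1-1/K$, $c=0$, and $h_0$ such that $\lambda=\eta K$. Let $B_K$ be the probability that a sum of $K$ independent $\nu(\delta,\sqrt{v_K/K})$ variables exceeds $\lambda$. Then there is $\gamma>0$ such that $\Psi\le e^{-\gamma K}B_K$ for all large $K$.*

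The proof is in Appendix D. Any martingale tail bound that uses only the number of steps $K$, the common jump bound $\delta$ and the total variance $v_K$ must be at least $B_K$. Part (b) therefore gives an exponential gain over Theorem 1, and over the results of substituting [11] or the binomial bounds of [12], [13] into its proof.

### C. Extending Input-to-State Safety

For the expanded set $\{h\ge-\epsilon\}$, Corollary 1 of [1] gives the bound $H(\alpha^K(h_0+\epsilon)/\delta,\sqrt{v_K}/\delta)$, unless ISSf already excludes failure. This expression is close to $1$ once $\alpha^K(h_0+\epsilon)$ is small. Allowing negative offsets avoids that loss.

**Corollary 1.** *Assume the DTCBF case of Theorem 1, and let $\epsilon>0$ and $\beta\in(0,1]$. With minima taken over $1\le k\le K$,*
$$\mathbb P\{\min h_k<-\epsilon\}\le C\beta^{-2}\,\mathbb P\{\min Z_k<-\epsilon+\beta(\delta+\sigma^2/\delta)\}.\tag{9}$$
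*Moreover, with $v=\sigma^2/(1-\alpha^2)$ and $\theta=\delta^{-1}\log(1+\epsilon\delta/v)$,*
$$\mathbb P\{\min h_k<-\epsilon\}\le\big(1+\tfrac32K(1-\alpha)\theta\epsilon\big)\,H\big(\epsilon/\delta,\sqrt v/\delta\big).\tag{10}$$

*Proof.* The barrier $h+\epsilon$ satisfies Assumption 1 with $c=-(1-\alpha)\epsilon$. Its benchmark is $Z+\epsilon$, so (9) follows from Theorem 2.

For this barrier, $b_k=h_0+\epsilon\alpha^{-k}$. Put $\gamma=(1-\alpha)\theta\epsilon/2$, $\omega_K=1$, and $\omega_j=3\gamma$ for $j<K$. Define $U_k$ by (2), with
$$g_j(y)=\omega_j\big(1+\tfrac12\theta\alpha^j(y-b_j)\big)_+^2 .$$
For $j\ge k$ we have $\alpha^j(b_j-b_k)=\epsilon(1-\alpha^{j-k})\le\epsilon(1-\alpha)(j-k)$. With $z=(1-\gamma(K-k))_+$, Jensen's inequality gives
$$U_k(b_k)\ge z^2+3\gamma\int_0^{K-k}(1-\gamma u)_+^2\,du=z^2+1-z^3\ge1 .$$
So this is a certificate. The variable $\alpha^jS_j$ has variance at most $v$, and its summands are at most $\delta$. Using $(1+u/2)_+^2\le e^u$, $\alpha^jb_j\ge\epsilon$ and Bennett's moment bound,
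$$\mathbb Eg_j(S_j)\le\omega_j\exp\big(-\theta\epsilon+v(e^{\theta\delta}-1-\theta\delta)/\delta^2\big)=\omega_jH(\epsilon/\delta,\sqrt v/\delta).$$
Summing over $j$ proves (10). ∎

The explicit estimate (10) is similar in spirit to the union-bound estimates for contractive systems in [7].

## IV. Case Study: A Scalar Linear System

Consider $x_{k+1}=0.99x_k+d_k$ with $h(x)=x$, as in [1, Sec. III-C]. Let the disturbances have conditional mean zero, conditional variance at most $1/9$, and $d_k\ge-1$. Take $x_0=0$, $K=400$ and $\epsilon=15$.

ISSf does not exclude failure, since the worst-case trajectory falls below $-98$. In Corollary 1 of [1] we have $\alpha^K\epsilon\approx0.269$ and $v_K\approx5.58$, and the bound exceeds $0.99$.

In (10), $\theta\approx1.305$, $H\approx7.1\times10^{-6}$, and the prefactor is about $118.4$. The failure probability is therefore below $8.5\times10^{-4}$. A union bound over single times gives about $2.8\times10^{-3}$, so most of the gain in this example comes from retaining the negative offset.

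## V. Conclusion

Under affine drift, jump and variance bounds, one scalar system with independent two-point disturbances determines the worst-case exit probability, up to a factor $C\beta^{-2}$ and a margin of $\beta$ disturbance ranges. The order of this trade-off is sharp. Our general constant $C$ is very large, but it affects only the optimality guarantee: the value of any certificate bounds $P_u$ with no extra factor. The best constant for offsets of either sign remains open.

## Appendix

### A. Proof of Lemma 2

Write $S=S_k$ and $L=L_k$. The inequality of Keller and Klein [17] is
$$G(u)G(w)\le G(x)\,G(u+w-x-L)\qquad(u\le x\le w).\tag{11}$$
We include a proof for completeness.

Let $w'$ and $u'$ be the larger and smaller of $x$ and $u+w-x-L$. Then $w'\le w$. Let $S'$ be an independent copy of $S$, and condition on the unordered pairs $\{X_i,X_i'\}$. The sum $S+S'$ is then fixed, and $R=(S-S')/2$ is the endpoint of a walk with independent fair signs and step sizes at most $L/2$. Put
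$$m=\tfrac12(w-u),\qquad m'=\tfrac12(w'-u')\ge0,\qquad\rho=\tfrac12(S+S'-u-w).$$
The events $\{S>w,S'>u\}$ and $\{S>w',S'>u'\}$ become $\{R\in I\}$ and $\{R\in I'\}$, where
$$I=(m-\rho,\ m+\rho),\qquad I'=(m'-\rho-L/2,\ m'+\rho+L/2).$$

We may assume $\rho>0$. Let $2\ell=\max\{2\rho,\ m-m'-L/2\}$. Since $w'\le w$, the left endpoint of $I'$ is at most that of $I$. So every $R\in I\setminus I'$ satisfies
$$R\ge\max\{m'+\rho+L/2,\ m-\rho\}=m'-\rho+L/2+2\ell>\ell .$$
Flip all signs up to the first time the walk reaches $[\ell,\infty)$. This map is injective, because the flipped walk first reaches $(-\infty,-\ell]$ at the same time. The new endpoint $R^*$ lies in $(R-2\ell-L,\ R-2\ell]$, so
$$m'-\rho-L/2<R^*<m+\rho-2\ell=\min\{m-\rho,\ m'+\rho+L/2\}.$$
Thus $R^*\in I'\setminus I$. The conditional probability of $I$ is therefore at most that of $I'$, and averaging proves (11).

We next claim that
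$$\sum_{i=1}^nu_i\ge nx+(n-1)L\quad\Longrightarrow\quad\prod_{i=1}^nG(u_i)\le G(x)^n.\tag{12}$$
This is clear if all $u_i\ge x$, which covers $n=1$. Otherwise relabel so that $u_1<x<u_2$, and apply (11) to this pair. The $n-1$ numbers $u_1+u_2-x-L,\ u_3,\dots,u_n$ satisfy the hypothesis of (12), so the claim follows by induction.

Put $z=x+L$. Suppose $u<z<w$ and $z=(1-q)u+qw$. Apply (12) to $\lceil qn\rceil$ copies of $w$ and $n-\lceil qn\rceil$ copies of $u$, and let $n\to\infty$. This gives $G(u)^{1-q}G(w)^q\le G(x)$. With $\log0=-\infty$, this says
$$\frac{\log G(u)-\log G(x)}{z-u}\le\frac{\log G(x)-\log G(w)}{w-z}.$$
Let $\theta$ be the supremum of the left side over $u<z$. It is positive because $G(x)<1$. It is finite because the numerator is bounded above and is positive only when $z-u>L$. The asserted bound follows on both sides of $z$, and at $z$ it reads $G(z)\le G(x)$. ∎

### B. Proof of Lemma 3

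Drop the index $k$ and put $x=t+L\ge b$. If $G(x)=0$, the left side of the assertion vanishes. Otherwise take $\theta$ from Lemma 2, and let $\ell=\log(1/G(x))\ge2$. Since $\mathbb ES=0$,
$$\frac1\theta\le\mathbb E\Big(S+\frac1\theta\Big)_+=\int_{-1/\theta}^\infty G(u)\,du\le\frac{G(x)}\theta\,e^{\theta(x+L)+1}.$$
Therefore $\theta(x+L)\ge\ell-1\ge\ell/2\ge1$.

If $x\le L$, this gives $1/\theta\le2L$. If $x>L$, it gives $1/\theta\le\min\{2x,4x/\ell\}$. In that case Bernstein's inequality yields $\ell\ge x^2/(2(s^2+Lx))$, so
$$\frac1\theta\le8L+8\min\Big\{x,\frac{s^2}x\Big\}\le8L+\frac{16s^2}{s+x}\le16008\,L .$$
The last step uses $x\ge b_+$ and $k\in\mathcal J$. In both cases $\theta L\ge\kappa:=1/16008$.

Lemma 2 now gives $G(t+wL)\le G(x)e^{-\kappa(w-2)}$ for $w\ge2$. Hence, for $A\ge2$,
$$\mathbb E[(S-t)^2;\ S>t+AL]\le L^2G(x)\Big(A^2e^{-\kappa(A-2)}+\int_A^\infty2w\,e^{-\kappa(w-2)}dw\Big).$$
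Choose the absolute constant $A$ so that the bracket is at most $1/2$. Since $L^2G(x)\le\mathbb E(S-t)_+^2$, the lemma follows. ∎

### C. Proof of Lemma 4

We use Cramér's change of measure and the following consequence of the Berry–Esseen theorem [20]. If a sum of independent centered variables, each at most $L$ in absolute value, has variance $s^2$, then its distribution function is within $L/s$ of that of $\mathcal N(0,s^2)$.

*Choice of parameters.* Let $k\in\mathcal D$, so that $L_k\le s_k/1000$. If $b_k\le s_k$, Berry–Esseen would give $\mathbb P\{S_k>b_k\}>0.15>e^{-2}$. Hence $b_k>s_k$.

Put $\psi_k(\theta)=\log\mathbb Ee^{\theta S_k}$. If $0\le\theta L_k\le1/2$, exponential tilting multiplies the probabilities of each step by factors in $[1/2,2]$. Since $\operatorname{Var}X=\min_a\mathbb E(X-a)^2$, it also changes each variance by a factor in $[1/2,2]$. Thus $s_k^2/2\le\psi_k''\le2s_k^2$ on this range.

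The point $2b_k/s_k^2$ lies in that range. So $\psi_k'(\theta_k)=b_k$ for some $\theta_k\in[b_k/(2s_k^2),\,2b_k/s_k^2]$, and
$$\theta_kL_k\le0.002,\qquad\theta_ks_k\ge\tfrac12,\qquad b_k\le2\theta_ks_k^2.\tag{13}$$
Define $\pi_k=e^{\psi_k(\theta_k)-\theta_kb_k}/(\theta_ks_k)$.

*A tail estimate.* Let $j\in\mathcal D$. Let $Y$ be the sum of a nonempty subset of $X_1,\dots,X_j$, with variance $s_Y^2$ and cumulant generating function $\psi_Y$. Under the tilt $\theta_j$, Berry–Esseen bounds the probability that $Y$ lies in any interval of length $1/\theta_j$ by
$$\sqrt2\,(0.4/\theta_j+2L_j)/s_Y\le1/(\theta_js_Y).$$
Split $(u,\infty)$ into such intervals and use $\sum_{n\ge0}e^{-n}<2$. Together with Chernoff's bound, this gives
$$\mathbb P\{Y>u\}\le e^{\psi_Y(\theta_j)-\theta_ju}\min\Big\{1,\frac2{\theta_js_Y}\Big\}\qquad(u\in\mathbb R).\tag{14}$$

*Part (a).* By (14), $\mathbb P\{S_k>u\}\le2\pi_ke^{-\theta_k(u-b_k)}$. Then (1) gives $\mathbb Ef_k(S_k)\le e^2\pi_k$.

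Under the tilt $\theta_k$, the sum $S_k$ has mean $b_k$ and standard deviation $\tilde s\in[s_k/\sqrt2,\sqrt2s_k]$. By (13), the length of $I_k$ is at most $s_k/12\le\tilde s$. The standard normal density exceeds $0.24$ on $[0,1]$. So the tilted probability of $I_k$ is at least
$$\frac{0.24/(24\theta_k)-2L_k}{\tilde s}\ge\frac{0.006}{\sqrt2\,\theta_ks_k}.$$
Undoing the tilt gives $\mathbb P\{S_k\in I_k\}\ge e^{-1/24}(0.006/\sqrt2)\,\pi_k\ge\pi_k/300$.

*Part (b).* Put $Y=S_j-S_k$. Suppose first that $\theta_j\le24\theta_k$, which includes the case $j=k$. Then $y-b_k\le1/\theta_j$. So $y+Y\in I_j$ implies $b_k+Y>b_j-1/\theta_j$, and hence $f_j(b_k+Y)\ge1/4$. The probability is at most $4\,\mathbb Ef_j(b_k+Y)$.

Suppose now that $\theta_j>24\theta_k$. By (13),
$$y\le2\theta_ks_k^2+\frac1{24\theta_k}\le3\theta_ks_k^2\le\frac{\theta_js_k^2}8 .$$
Since $\theta_jL_k\le\theta_jL_j\le1/2$, we also have $\psi_k(\theta_j)\ge\theta_j^2s_k^2/4$. Apply (14) with $u=b_j-y$, using $\psi_Y=\psi_j-\psi_k$ and $s_j\le s_k+s_Y$:
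$$\mathbb P\{y+Y>b_j\}\le\pi_j\,\theta_js_j\,e^{-\theta_j^2s_k^2/8}\min\Big\{1,\frac2{\theta_js_Y}\Big\}\le\pi_j\Big(\sup_{w\ge0}we^{-w^2/8}+2\Big)\le4\pi_j .$$
This proves (b). ∎

### D. Proof of Proposition 2

Let $\psi$ be the cumulant generating function of $\zeta\sim\nu(\delta,\sigma)$. Take $r=2/\theta$ in (4) and use $(1+u/2)_+^2\le e^u$. This gives
$$\log\Psi\le-\theta\lambda+\sum_{i=0}^{K-1}\psi(\alpha^i\theta)\qquad(\theta>0).\tag{15}$$

*(a)* Since $\alpha^i\zeta\le\delta$, Bennett's moment bound shows that the sum in (15) is at most $v_K(e^{\theta\delta}-1-\theta\delta)/\delta^2$. Taking the infimum over $\theta$ gives the first inequality. The expression being minimized increases with $v_K$, and $v_K\le K\sigma^2$, which gives the second.

*(b)* We have $v_K/K\to\bar\sigma^2:=\sigma^2\int_0^1e^{-2u}du$. Let $\bar\psi$ be the cumulant generating function of $\nu(\delta,\bar\sigma)$, and let $\theta>0$ solve $\bar\psi'(\theta)=\eta$. The quantity $B_K$ is a binomial tail, and Stirling's formula gives $K^{-1}\log B_K\to\bar\psi(\theta)-\theta\eta$. By (15),
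$$\limsup_{K\to\infty}K^{-1}\log\Psi\le\int_0^1\psi(\theta e^{-u})\,du-\theta\eta .$$
Let $T$ be uniform on $[0,1]$ and independent of $\zeta$. The variable $e^{-T}\zeta$ is at most $\delta$, with mean $0$ and variance $\bar\sigma^2$. Strict concavity of the logarithm and Lemma 1 give
$$\int_0^1\psi(\theta e^{-u})\,du<\log\mathbb E\exp(\theta e^{-T}\zeta)\le\bar\psi(\theta).$$
The two exponential rates therefore differ strictly. ∎

## References

[1] R. K. Cosner, P. Culbertson and A. D. Ames, "Bounding stochastic safety: Leveraging Freedman's inequality with discrete-time control barrier functions," arXiv:2403.05745, 2024.

[2] A. Agrawal and K. Sreenath, "Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation," *Robotics: Science and Systems*, 2017.

[3] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Systems Letters*, vol. 3, 2019.

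[4] J. Steinhardt and R. Tedrake, "Finite-time regional verification of stochastic non-linear systems," *Int. J. Robotics Research*, vol. 31, 2012.

[5] R. K. Cosner, P. Culbertson, A. J. Taylor and A. D. Ames, "Robust safety under stochastic uncertainty with discrete-time control barrier functions," arXiv:2302.07469, 2023.

[6] S. Fushimi, K. Hoshino and Y. Nishimura, "Safety-critical control for discrete-time stochastic systems with flexible safe bounds using affine and quadratic control barrier functions," arXiv:2501.09324, 2025.

[7] Z. Liu, S. Jafarpour and Y. Chen, "Safety verification of nonlinear stochastic systems via probabilistic tube," arXiv:2503.03328, 2025.

[8] A. U. Kaypak, P. Krishnamurthy and F. Khorrami, "A control barrier function-constrained model predictive control framework for safe reinforcement learning," arXiv:2604.06463, 2026.

[9] R. Lin and M. Egerstedt, "Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups," arXiv:2601.16198, 2026.

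[10] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[11] X. Fan, I. Grama and Q. Liu, "Hoeffding's inequality for supermartingales," *Stochastic Process. Appl.*, vol. 122, 2012.

[12] V. Bentkus, "On Hoeffding's inequalities," *Ann. Probab.*, vol. 32, 2004.

[13] I. Pinelis, "Binomial upper bounds on generalized moments and tail probabilities of (super)martingales with differences bounded from above," *IMS Lecture Notes–Monograph Series*, vol. 51, 2006.

[14] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, 2021.

[15] A. K. Kuchibhotla and Q. Zheng, "Near-optimal confidence sequences for bounded random variables," arXiv:2006.05022, 2020.

[16] J. Storopoli, "Sharp tail bounds for adapted sums in terms of their compensators," arXiv:2612.33035, 2026.

[17] N. Keller and O. Klein, "Biased halfspaces, noise sensitivity, and local Chernoff inequalities," arXiv:1710.07429, 2017.

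[18] I. Benjamini, R. Pemantle and Y. Peres, "Martin capacity for Markov chains," *Ann. Probab.*, vol. 23, 1995.

[19] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[20] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Mathematics*, vol. 82, 2010.
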